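# Bounded Color Matchings beyond 2/3 via Convex Decompositions of a Lifted Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bounded Color Matching problem, the edges of a simple graph have nonnegative profits and are partitioned into color classes. We seek a most profitable matching that respects an integer bound on each class. Stamoulis gave a $\frac12$-approximate convex decomposition for the natural linear relaxation, and this factor is the best possible for that relaxation. We obtain larger factors for a lifted relaxation of polynomial size, with any number of colors and no violation of the bounds. Every solution of level $O(1/\varepsilon)$ has a $(\frac23-\varepsilon)$-approximate convex decomposition, computable in deterministic polynomial time for fixed $\varepsilon$. Moreover, for some absolute constants $r$ and $\delta>0$, every solution of level $r$ has a $(\frac23+\delta)$-approximate convex decomposition, computable by a randomized algorithm in expected polynomial time. Thus a polynomial-size LP for the weighted problem has integrality gap below $\frac32$. The constant $\delta$ is very small, and we do not compute it.

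## 1 Introduction

An optical fiber can carry many signals at once, but interference limits how many of them may use the same band of frequencies. Suppose that each request joins two terminals, uses a prescribed band and brings some revenue, and that a terminal can serve only one request. Deciding which requests to accept is then the following problem.

**Bounded Color Matching (BCM):** The input is a simple graph $G=(V,E)$, a partition $E=E_1\cup\dots\cup E_k$ into color classes, integer bounds $w_j\ge1$ and profits $p\in\mathbb Q_{\ge0}^E$. A matching $M$ is *feasible* if $|M\cap E_j|\le w_j$ for all $j$. The goal is a feasible matching of maximum profit.

The case of two colors was studied in connection with wavelength assignment in [12]. With many colors the problem is APX-hard, already when all bounds equal one [10]. Its natural relaxation is

$$\mathcal M_c=\Big\{x\in\mathbb R^E_{\ge0}:\ \sum_{e\ni v}x_e\le1\ \ \forall v\in V,\quad \sum_{e\in E_j}x_e\le w_j\ \ \forall j\in[k]\Big\}.$$

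Mastrolilli and Stamoulis [11] rounded it with factor $\frac12$ and an additive violation of the bounds. Stamoulis [17] removed the violation by building a $\frac12$-approximate convex decomposition with the iterative packing method of Parekh [13]. Parekh and Pritchard [14] extended this result to hypergraphs. A 4-cycle with two alternating colors, both of bound one, shows that $\mathcal M_c$ allows no better factor.

Less is known about stronger relaxations. Kelk and Stamoulis [9] studied the Sherali–Adams hierarchy for BCM. Their upper bounds on the gap concern the cardinality objective and are not algorithmic. Lasserre relaxations of specially structured instances are treated in [18]. For $k$-set packing with unit profits, Chan and Lau [3] gave a polynomial-size LP with gap $\frac{k+1}2$, which is 2 for $k=3$. Hajiaghayi and Mittal [6] recently obtained $\frac k4+o(k)$, also with profits, but their bounds are asymptotic in $k$. We know of no explicit polynomial-size LP for weighted BCM whose gap has been shown to be below 2.

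Without reference to an LP, better ratios follow from local search for 3-set packing, of which BCM is a special case. For unit profits the ratios $\frac23-\varepsilon$ [7] and $\frac34-\varepsilon$ [4] are known. For arbitrary profits, Berman's $\frac12-\varepsilon$ [1] was improved to $1/1.786$ [19], to $1/1.6908$ [20], and recently to $\frac23-\varepsilon$ by Wang, Yu and Yu [21]. The exponent in the running time of [21] is $4^{O(1/\varepsilon)}$.

To define our relaxation, assume without loss of generality that $w_j\le|E_j|$ and that $G$ has no isolated vertex. Give color $j$ a set of $w_j$ *slots*, and let $U$ consist of all vertices and slots. For every edge $e=\{u,v\}\in E_j$ and every slot $s$ of color $j$, create the *triple* $\{u,v,s\}$ with profit $p_e$. Let $T$ be the family of triples, so that $|T|\le|E|^2$. A *packing* is a set of pairwise disjoint triples. Every packing gives a feasible matching of the same profit, and every feasible matching arises in this way.

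The *level-$r$ relaxation* has a variable $y_I$ for each packing $I$ with $|I|\le r$, and $y_\emptyset=1$. For each packing $I$ and each set $W\subseteq U$ that avoids the triples of $I$ and has $|I|+|W|\le r$, it has the constraint

$$\sum_J(-1)^{|J|}\,y_{I\cup J}\ \ge\ 0. \tag{1}$$

The sum is over all $J\subseteq T$, including $J=\emptyset$, such that every triple of $J$ meets $W$ and $I\cup J$ is a packing. The left side represents the probability that a random packing contains $I$ and leaves $W$ uncovered. This is a lifting in the style of Sherali and Adams [16]. Unlike the version in [9], it multiplies several packing constraints together.

Write $x_t=y_{\{t\}}$, and let $x_e$ be the sum of $x_t$ over the triples of the edge $e$. Let $\mathcal M_c^r$ be the set of the resulting vectors $(x_e)_{e\in E}$. Its points are always given to our algorithms together with a rational $y$. By (1), $x_t\ge0$ and $\sum_{t\ni v}x_t\le1$ for all $v\in U$. Hence $\mathcal M_c^r\subseteq\mathcal M_c$. The LP has size $|E|^{O(r)}$, and $\mathcal M_c^r$ contains every feasible matching.

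**Our Contribution:** We prove two results, both for arbitrary nonnegative profits and any number of colors.

- For every $\ell\ge1$, the integrality gap of $\mathcal M_c^{9\ell}$ is at most $(\frac23-\frac1{6\ell+3})^{-1}$, which is $\frac95$ for $\ell=1$. At level $O(1/\varepsilon)$ we compute a $(\frac23-\varepsilon)$-approximate convex decomposition deterministically (Theorem 1). This recovers the ratio of [21] relative to an LP, with exponent $O(1/\varepsilon)$ in the running time.
- At some fixed level we compute a $(\frac23+\delta)$-approximate convex decomposition in expected polynomial time, for an absolute constant $\delta>0$ (Theorem 2).

Both results improve the factor $\frac12$ of [17], necessarily with a stronger relaxation. The second also exceeds the ratio of [21], although only by a very small constant and at a very large level.

The main idea is to use the LP solution to lower the profits before running ordinary local search. The subtracted amounts are chosen so that they pay for the triples that local search handles badly.

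Several ingredients are borrowed. Comparing an LP solution with a local optimum, and modifying profits according to an LP solution, both appear in [3]. Coordinate steps on a quadratic potential of the conflict graph are used in [6], there to maintain a fractional solution. Unfolding exchanges into trees, projecting them back by multiplicities and averaging over the depth appear in [21]. The passage to convex decompositions is due to Carr and Vempala [2], and Lemma 5 is a version of the Rödl nibble [15, 8].

## 2 A $\frac23-\varepsilon$ Approximation Based on Reduced Profits

An *$\alpha$-approximate convex decomposition* of $x\in\mathcal M_c$ is an expression

$$\alpha x=\sum_i\lambda_i\chi^{M_i},\qquad \lambda_i\ge0,\qquad\sum_i\lambda_i=1,$$

where the $\chi^{M_i}$ are incidence vectors of feasible matchings. One of the $M_i$ then has profit at least $\alpha p^Tx$. The following converse lets us work with one profit vector at a time.

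**Lemma 1 (after [2]).** *Let $0<\alpha<\alpha'$ and $x\in\mathcal M_c$ be rational. Suppose that, given any rational $p\ge0$, a procedure returns a feasible matching of profit at least $\alpha'p^Tx$. Then polynomially many calls and polynomial additional time yield an $\alpha$-approximate convex decomposition of $x$ with at most $|E|+1$ matchings.*

*Proof.* Consider the system in the unknown $p$ given by $p\ge0$, $\alpha p^Tx\ge1$, and $p(M)\le1$ for all feasible $M$. If $p$ satisfies the first two conditions, the procedure finds an $M$ with $p(M)>1$. So the system is infeasible and has a separation oracle. The ellipsoid method [5] finds a polynomial-size family $\mathcal F$ of matchings that already makes it infeasible.

By LP duality we can compute $\lambda\ge0$ with $\sum_{M\in\mathcal F}\lambda_M<1$ and $\sum_{M\in\mathcal F}\lambda_M\chi^M\ge\alpha x$. Give the missing weight to the empty matching. For each edge in turn, remove its excess by deleting it from some of the matchings, splitting at most one matching into two copies. Finally, the constructive form of Carathéodory's theorem reduces the number of matchings to $|E|+1$. ∎

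From now on we work with triples. Fix a solution $y$ of level $r$, its vector $x$, and profits $p\ge0$. If $p^Tx=0$, we return the empty packing. Otherwise we scale the profits so that $p^Tx=1$. If a single triple now has profit above 1, we return it. We may therefore assume $p_t\le1$ for all $t$.

Let $N(t)$ be the set of triples that meet $t$, including $t$ itself, and put $d_t=\sum_{b\in N(t)}x_b\le3$. For a packing $A$ and $S\subseteq T$, let $A(S)$ be the set of triples of $A$ that meet a member of $S$. Write $n(t)=|A(\{t\})|\in\{0,1,2,3\}$.

The algorithm has rational parameters $\theta\in(0,1]$ and $\eta\in(0,1)$. Put $\tau=\eta/|T|$. For a vector $q\ge0$ of *reduced profits*, define

$$\pi_t=q_t+\theta\sum_{b\in N(t)}x_bq_b .$$

1. Start with $q=0$, and apply the following rules as long as possible.
   - (a) If $x_t\ge\tau$ and $\pi_t<p_t-2\tau$, raise $q_t$ by $\tau$.
   - (b) If $q_t>0$ and $\pi_t>p_t+2\tau$, lower $q_t$ by $\tau$.
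2. Choose an initial packing $A$ of triples with positive reduced profit. In this section $A=\emptyset$.
3. While some packing $S$ of at most $r$ triples with positive reduced profit has $q(S)>q(A(S))$, replace $A$ by $(A\setminus A(S))\cup S$.
4. Return $A$.

Call $A$ *$r$-optimal* if $q(S)\le q(A(S))$ for every packing $S$ with $|S|\le r$. The returned packing is $r$-optimal, because discarding triples of reduced profit zero from $S$ preserves $q(S)$ and can only shrink $A(S)$. In particular,

$$q_t>0\ \Longrightarrow\ n(t)\ge1. \tag{2}$$

**Lemma 2.** *Steps 1 and 3 each take a number of iterations polynomial in $|T|/\eta$. At the end $0\le q_t\le1$ for all $t$, and*

$$\sum_tx_tq_t(1+\theta d_t)\ \ge\ 1-3\eta, \tag{3}$$

$$p(A)\ \ge\ q(A)+\theta\sum_tx_tq_t\,n(t)-2\eta. \tag{4}$$

*Proof.* Each $q_t$ is a nonnegative multiple of $\tau$. It is raised only when $q_t\le\pi_t<p_t-2\tau$, so it stays at most 1. Consider the quadratic function

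$$Q(q)=\tfrac12\sum_tx_tq_t\pi_t-\sum_tx_tp_tq_t .$$

Since intersection is symmetric, its first and second derivatives in $q_t$ are $x_t(\pi_t-p_t)$ and $x_t(1+\theta x_t)\le2x_t$. Only coordinates with $x_t\ge\tau$ ever change. Thus each iteration of Step 1 lowers $Q$ by at least $2\tau^2x_t-\tau^2x_t\ge\tau^3$. Initially $Q=0$, and always

$$Q\ \ge\ \sum_tx_t\big(\tfrac12q_t^2-p_tq_t\big)\ \ge\ -\tfrac12\sum_tx_tp_t^2\ \ge\ -\tfrac12 .$$

So Step 1 has at most $\tau^{-3}$ iterations. Each iteration of Step 3 raises $q(A)\le|T|$ by at least $\tau$, so there are at most $|T|/\tau$ of them.

The triples with $x_t<\tau$ contribute at most $\eta$ to $p^Tx$. All others have $p_t\le\pi_t+2\tau$. Hence

$$1\le3\eta+\sum_tx_t\pi_t=3\eta+\sum_tx_tq_t(1+\theta d_t),$$

which is (3). Every $a\in A$ has $q_a>0$, and hence $p_a\ge\pi_a-2\tau$. Summing over $A$ gives (4). ∎

Inequality (4) rewards us for triples with many conflicts. It remains to show that $q(A)$ accounts for those with few conflicts. We will prove this against an arbitrary packing $O$, in a form that passes to the LP.

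Call a function of $O$ *$r$-local* if it can be evaluated by at most $r$ adaptive queries of the form "which triple of $O$, if any, contains the element $v$?".

**Lemma 3.** *Suppose that the function $O\mapsto c_0+\sum_{t\in O}c_t$, defined on all packings, is a nonnegative combination of nonnegative $r$-local functions. Then $c_0+\sum_tc_tx_t\ge0$.*

*Proof.* For a packing $I$, let $X_I(O)$ be the indicator of $I\subseteq O$. These functions are linearly independent, since the matrix $(X_I(O))$ is triangular with unit diagonal when packings are ordered by size. Thus $L(X_I)=y_I$ defines a linear functional on the span of the $X_I$ with $|I|\le r$.

For $I$ and $W$ as in (1), let $X_{I,W}$ be the indicator that $O$ contains $I$ and leaves $W$ uncovered. Inclusion–exclusion gives $X_{I,W}=\sum_J(-1)^{|J|}X_{I\cup J}$, with $J$ ranging as in (1). Hence $L(X_{I,W})\ge0$.

Now consider the decision tree of a nonnegative $r$-local function. Each reachable leaf has an indicator $X_{I,W}$ with $|I|+|W|\le r$. Here $I$ consists of the triples returned on the way to the leaf, and $W$ of the elements reported uncovered. The function is a nonnegative combination of these indicators, so $L$ is nonnegative on it. Applying $L$ to $c_0X_\emptyset+\sum_tc_tX_{\{t\}}$ proves the lemma. ∎

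The next lemma has two variants. The second needs a higher level and will be used in Section 3.

**Lemma 4.** *Let $\ell\ge1$ be an integer. Suppose that either $\rho=0$ and $r\ge9\ell$, or $\rho=\frac12$ and $r\ge9\cdot2^\ell$. Put*

$$z(0)=0,\qquad z(1)=1,\qquad z(2)=\frac{2\ell-1}{3\ell},\qquad z(3)=\frac{\ell+\rho(\ell-1)}{3\ell}.$$

*If $A$ is $r$-optimal, then $q(A)\ge\sum_tx_tq_t\,z(n(t))$.*

*Proof.* Let $O$ be any packing, and let $O_n=\{o\in O:n(o)=n\}$. Let $C$ be the set of elements covered by $A$. For $v\in C$, let $a(v)$ be the triple of $A$ that contains $v$.

Fix an order on $U$. For $o\in O_2\cup O_3$ and each $a\in A$ that meets $o$, call the first element of $o\cap a$ a *port* of $o$. Thus $o$ has $n(o)$ ports, lying in distinct triples of $A$. No element is a port of two triples of $O$.

We define random trees with $A$-nodes and $O$-nodes, labeled by triples of $A$ and $O$ respectively. A *branch of depth $i$ at $v\in C$* is built as follows.

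- Its root is an $A$-node labeled $a(v)$. For every $o\in O_1$ that meets $a(v)$, the root gets a leaf labeled $o$.
- If $i>1$, choose $v'$ uniformly from the two elements of $a(v)\setminus\{v\}$. If $v'$ is a port of some $o\in O_2$, give the root a child labeled $o$. If $v'$ is a port of some $o\in O_3$, do so with probability $\rho$.
- Below that child, if it exists, attach independent branches of depth $i-1$ at the ports of $o$ other than $v'$.

For $o\in O_2\cup O_3$, a *spider of depth $i$ at $o$* has an $O$-node labeled $o$ as its root, with independent branches of depth $i$ at all ports of $o$.

The *cost* of a tree is the total reduced profit of its $A$-nodes minus that of its $O$-nodes. A branch or spider of depth at most $\ell$ has at most $3\ell$ $A$-nodes if $\rho=0$, and at most $3\cdot2^\ell$ if $\rho=\frac12$. In both cases it has at most $r/3$ $A$-nodes, and therefore at most $r$ distinct labels from $O$.

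**Costs are nonnegative.** Fix such a tree. Let $m_A(a)$ and $m_O(o)$ count the $A$-nodes labeled $a$ and the $O$-nodes labeled $o$. Suppose that $o$ meets $a$. Then every $O$-node labeled $o$ is adjacent to an $A$-node labeled $a$.

The neighbors of an $A$-node have distinct labels. Indeed, its leaves from $O_1$ have distinct labels, and its at most two other neighbors are attached through different elements, whereas a triple has only one port in $a$. It follows that $m_O(o)\le m_A(a)$.

Consequently the packing $S_j=\{o:m_O(o)\ge j\}$ satisfies $A(S_j)\subseteq\{a:m_A(a)\ge j\}$ and $|S_j|\le r$. By $r$-optimality, the cost is at least

$$\sum_{j\ge1}\big(q(A(S_j))-q(S_j)\big)\ \ge\ 0 .$$

**Costs are local.** Let $D_i(v)$ be the expected cost of a branch of depth $i$ at $v$. Let

$$K_i(o)=\sum_{v\text{ port of }o}D_i(v)-q_o$$

be the expected cost of a spider of depth $i$ at $o$. For $1\le i\le\ell$, put

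$$R_i=\sum_{v\in C\text{ not a port}}D_i(v),\qquad \Lambda_i=\sum_{o\in O_2}K_i(o),\qquad \Gamma_i=\sum_{o\in O_3}K_i(o).$$

We regard these as functions of $O$, with $A$ and $q$ fixed. Fix the coin tosses in advance, indexed by position in the tree. The tree is then found by querying the three elements of each of its $A$-nodes, which takes at most $r$ queries.

The query at $v$ also reveals whether $v$ is a port. For a fixed triple $t$ with $n(t)\ge2$, the query at the first element of $t\cap C$ reveals whether $t\in O$, and if so it is one of the queries for the spider at $t$. Summing over $v$ or $t$ and averaging over the coins shows that $R_i$, $\Lambda_i$ and $\Gamma_i$ are nonnegative combinations of nonnegative $r$-local functions.

**Summing over the depth.** Put $s=q(A)-q(O_1)$. Separating the ports from the other elements gives

$$\sum_{v\in C}D_i(v)=R_i+\Lambda_i+\Gamma_i+q(O_2)+q(O_3). \tag{5}$$

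We evaluate the same sum from the construction. Each $a\in A$ labels the root of the branches at three elements, so the roots and their leaves from $O_1$ contribute $3s$. For $i=1$ there is nothing else.

For depth $i+1$, each element $v'\in C$ is chosen by two branches, each with probability $\frac12$. If $v'$ is a port of $o$, the subtree attached through $v'$ has expected cost $K_i(o)-D_i(v')$. Summed over the ports of $o$, this equals $(n(o)-1)K_i(o)-q_o$. Hence

$$\sum_{v\in C}D_{i+1}(v)=3s+\Lambda_i-q(O_2)+\rho\big(2\Gamma_i-q(O_3)\big). \tag{6}$$

Summing over the depths $1,\dots,\ell$ and comparing (5) with (6), we obtain

$$3\ell s-(2\ell-1)\,q(O_2)-\big(\ell+\rho(\ell-1)\big)q(O_3)=\sum_{i=1}^{\ell}R_i+\Lambda_\ell+\Gamma_\ell+(1-2\rho)\sum_{i=1}^{\ell-1}\Gamma_i .$$

The left side equals $3\ell\big(q(A)-\sum_{t\in O}q_tz(n(t))\big)$. All coefficients on the right are nonnegative, so Lemma 3 finishes the proof. ∎

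**Theorem 1.** *For every integer $\ell\ge1$, the integrality gap of $\mathcal M_c^{9\ell}$ for weighted BCM is at most $1/\alpha_\ell$, where $\alpha_\ell=\frac23-\frac1{6\ell+3}$. For rational $\varepsilon\in(0,\frac23)$ and $\ell=\lceil1/\varepsilon\rceil$, a $(\frac23-\varepsilon)$-approximate convex decomposition of any given point of $\mathcal M_c^{9\ell}$ can be computed deterministically, in time $|E|^{O(1/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* Run the algorithm with $r=9\ell$ and $\theta=\frac{\ell+1}{3\ell}$, and use Lemma 4 with $\rho=0$. Then $z(1)=1$, $z(2)=1-\theta$ and $z(3)=\frac13$. As $\theta\ge\frac13$, we have $z(n)+\theta n\ge1+\theta$ for $n=1,2,3$.

Write $\Phi=\sum_tx_tq_t$. By (2), (4) and Lemma 4, $p(A)\ge(1+\theta)\Phi-2\eta$. By (3), $(1+3\theta)\Phi\ge1-3\eta$. Since $\frac{1+\theta}{1+3\theta}=\frac{4\ell+1}{6\ell+3}=\alpha_\ell$, it follows that

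$$p(A)\ \ge\ \alpha_\ell(1-3\eta)-2\eta\ \ge\ \alpha_\ell-4\eta .$$

Letting $\eta\to0$ bounds the gap.

For $\ell=\lceil1/\varepsilon\rceil$ and $\eta=\varepsilon/8$, we have $\alpha_\ell-4\eta>\frac23-\varepsilon$. An iteration of Step 3 examines $|T|^{O(r)}$ packings. Lemmas 1 and 2 now give the decomposition within the stated time. ∎

## 3 A $\frac23+\delta$ Approximation Based on Pair Loads

The analysis above used the bound $d_t\le3$. This bound has slack when two elements of $t$ often occur together in other triples. When that rarely happens, we can round $x$ with little loss and hand the result to Step 2.

For a vector $x\ge0$ on $T$, the *load* of an element, or of a pair of distinct elements, is the total value of the triples that contain it. The following lemma is a standard consequence of the nibble method [15, 8]. We include a proof because we need an algorithm and a bound for every triple.

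**Lemma 5.** *There is an absolute rational constant $\gamma\in(0,1]$ with the following property. If all element loads of $x\ge0$ are at most 1 and all pair loads are at most $\gamma$, then the procedure below returns a packing $B$ with $\Pr[t\in B]\ge0.92\,x_t$ for every $t$.*

Let $\lambda_v$ be the load of $v$, and put $h=\frac1{100}$ and $\sigma_i=e^{-hi}$. Initially $B$ is empty and all elements are alive. For $i=0,\dots,299$ perform the following round, with all random choices independent.

1. Mark each triple $t$ whose three elements are alive with probability $1-\exp(-hx_t/\sigma_i^2)$.
2. Mark each alive element $v$ with probability $1-\exp(-h(1-\lambda_v))$.
3. Add to $B$ every triple marked in this round that meets no other such triple.
4. Declare dead all marked elements and all elements of marked triples.

*Proof.* The set $B$ is a packing by construction. For $W\subseteq U$, let $Y_i(W)$ indicate that all of $W$ is alive at the start of round $i$. Below, $o(1)$ denotes a quantity that tends to zero with $\gamma$, for fixed $i$ and $m$, uniformly over all instances and all $W$ of size $m$. We prove by induction on $i$ that, for every $m$,

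$$\mathbb E\,Y_i(W)=\sigma_i^m+o(1)\qquad(|W|=m). \tag{7}$$

This is clear for $i=0$. Assume it for $i$, fix $W$, and put

$$Z=\sum_{t:\,t\cap W\ne\emptyset}x_tY_i(t),\qquad \mu=\sigma_i^2\sum_{v\in W}\lambda_v .$$

The triples that meet $W$ have total value at most $m$. Those that meet $W$ in two or more elements have total value at most $m^2\gamma$. If $t$ meets $W$ in exactly one element, then the triples that meet both $W$ and $t\setminus W$ have total value at most $2m\gamma$.

Thus, apart from terms whose coefficients sum to $o(1)$, each term of $Y_i(W)Z$ is a multiple of $Y_i(W\cup t)$ with $|W\cup t|=m+2$. Likewise, each term of $Y_i(W)Z^2$ is a multiple of $Y_i(W\cup t\cup t')$ with $|W\cup t\cup t'|=m+4$. The induction hypothesis gives

$$\mathbb E[Y_i(W)Z^j]=\sigma_i^m\mu^j+o(1)\qquad(j=0,1,2).$$

Hence $\mathbb E[Y_i(W)(Z-\mu)^2]=o(1)$. The function $\xi\mapsto\exp(-h\xi/\sigma_i^2)$ is Lipschitz on $[0,\infty)$, so the Cauchy–Schwarz inequality yields

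$$\mathbb E\big[Y_i(W)\exp(-hZ/\sigma_i^2)\big]=\sigma_i^m\exp\Big(-h\sum_{v\in W}\lambda_v\Big)+o(1). \tag{8}$$

The left side is the probability that $W$ is alive at the start of round $i$ and meets no triple marked in that round. Multiplying by $\exp(-h\sum_{v\in W}(1-\lambda_v))$, which accounts for the marked elements, gives $\mathbb E\,Y_{i+1}(W)=\sigma_i^me^{-hm}+o(1)$. This proves (7).

Now let $W$ be a triple $t$, and put $\kappa=hx_t/\sigma_i^2$. Given the state at the start of round $i$, the triple joins $B$ in that round with probability

$$Y_i(t)\,(1-e^{-\kappa})\,e^{\kappa}\exp(-hZ/\sigma_i^2)\ \ge\ \kappa\,Y_i(t)\exp(-hZ/\sigma_i^2).$$

By (8), the unconditional probability is at least $x_t(h\sigma_ie^{-3h}-o(1))$. These events are disjoint for different rounds, and $\sum_{i<300}h\sigma_i\ge1-e^{-3}$. Since $e^{-0.03}(1-e^{-3})>0.922$, any sufficiently small $\gamma$ has the required property. ∎

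We now return to the solution $y$ of level $r$, and fix

$$\ell=\lceil360/\gamma\rceil,\qquad r=9\cdot2^\ell,\qquad\theta=\tfrac16,\qquad\eta=\gamma/20000 .$$

Call a triple *heavy* if it contains a pair of load greater than $\gamma$, and *light* otherwise. The sum of the three element loads of $t$ counts at least twice every triple that shares a pair with $t$. Hence $d_t\le3-\gamma$ for heavy $t$.

After Step 1, put $\Phi=\sum_tx_tq_t$, and let $\Phi_H$ be the part of this sum that comes from heavy triples. Then (3) gives

$$\tfrac32\,\Phi-\tfrac\gamma6\,\Phi_H\ \ge\ 1-3\eta . \tag{9}$$

In particular, $\Phi\ge\frac23(1-3\eta)\ge0.6$.

**Lemma 6.** *With these parameters, the initial packing in Step 2 can be chosen in expected polynomial time so that the algorithm always returns a packing with $p(A)\ge\frac23+\frac\gamma{405}-5\eta$.*

*Proof.* We distinguish two cases, according to the share of the heavy triples.

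**First case: $\Phi_H\ge\Phi/20$.** Start from the empty packing, and use Lemma 4 with $\rho=\frac12$. Now $z(2)=\frac23-\frac1{3\ell}$ and $z(3)=\frac12-\frac1{6\ell}$. Thus

$$z(n)+\tfrac n6\ \ge\ 1-\tfrac1{3\ell}\ \ge\ 1-\tfrac\gamma{1080}\qquad(n=1,2,3).$$

By (2), (4) and Lemma 4, $p(A)\ge(1-\frac\gamma{1080})\Phi-2\eta$. By (9),

$$\Phi\ \ge\ \frac{1-3\eta}{\frac32-\frac\gamma{120}}\ \ge\ \tfrac23\big(1+\tfrac\gamma{180}\big)(1-3\eta).$$

Since $(1-\frac\gamma{1080})(1+\frac\gamma{180})\ge1+\frac\gamma{270}$, we conclude that

$$p(A)\ \ge\ \big(\tfrac23+\tfrac\gamma{405}\big)(1-3\eta)-2\eta\ \ge\ \tfrac23+\tfrac\gamma{405}-5\eta .$$

**Second case: $\Phi_H<\Phi/20$.** Restrict $x$ to the light triples with $q_t>0$. All pair loads of the restriction are at most $\gamma$. Lemma 5 gives a random packing $B$ of such triples with

$$\mathbb E\,q(B)\ \ge\ 0.92\cdot0.95\,\Phi\ =\ 0.874\,\Phi .$$

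As $q(B)\le|T|$, the event $q(B)\ge0.86\,\Phi$ has probability at least $0.014\,\Phi/|T|\ge0.008/|T|$. Using the marking probabilities to $O(\log|T|)$ bits of precision changes this probability by at most $0.001/|T|$. We repeat the procedure until the event occurs, which takes $O(|T|)$ trials in expectation, and start Step 3 from $B$.

Step 3 never decreases $q(A)$. By (2) and (4),

$$p(A)\ \ge\ \big(0.86+\tfrac16\big)\Phi-2\eta\ \ge\ 0.68\,(1-3\eta)-2\eta\ \ge\ 0.68-5\eta .$$

This suffices, because $\frac23+\frac\gamma{405}<0.68$. ∎

Put $\delta=\gamma/500$. Then $\frac\gamma{405}-5\eta=\frac\gamma{405}-\frac\gamma{4000}>\delta$. The level $r$ is an absolute constant, so both the LP and the neighborhood in Step 3 have polynomial size. Combining Lemmas 1, 2 and 6, we obtain our main result.

**Theorem 2.** *There are absolute constants $r$ and $\delta>0$ such that a randomized algorithm computes, in expected polynomial time, a $(\frac23+\delta)$-approximate convex decomposition of any given point of $\mathcal M_c^r$ into at most $|E|+1$ feasible matchings. Consequently, for weighted BCM in general graphs, the polynomial-size relaxation $\mathcal M_c^r$ has integrality gap at most $(\frac23+\delta)^{-1}<\frac32$, and a feasible matching of profit at least $\frac23+\delta$ times its optimum can be found in expected polynomial time.*

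The proofs use only that $T$ is a family of 3-element sets. Both theorems therefore hold also for weighted 3-set packing and weighted 3-dimensional matching, with the relaxation (1) and with $T$ in place of $E$.
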